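# The Tractability Frontier of Cascading Portfolio Scheduling for Hereditary Graph Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

In cascading portfolio scheduling, a portfolio of algorithms is ordered so as to minimize the total cost of running them on each test instance until one succeeds. Eiben, Ganian, Kanj and Szeider showed that this NP-hard problem is fixed-parameter tractable, for arbitrary costs, under several structural parameters of the success relation.

We determine which parameters have this property. The classification covers every parameter of the success graph or the failure graph, sparse or dense, that is hereditary and stays bounded when one vertex is added. Call a set of tests *residual* if it is exactly what some set of algorithms leaves unsolved. Under a circuit version of FPT ≠ W[1], such a parameter gives fixed-parameter tractability if and only if the number of residual sets is at most a function of the parameter times a fixed polynomial. Hence a single dynamic program, which never computes the parameter, is fixed-parameter tractable whenever any algorithm is. The proof rests on an unconditional structure theorem for matrices with many residual sets.

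## 1 Introduction

A cascading schedule applies a fixed sequence of algorithms to an instance and stops at the first success. Such schedules are used to combine solvers, image classifiers [17] and language-model calls [16]. In CASCADING PORTFOLIO SCHEDULING (CPS) we are told which algorithms succeed on which training tests and what each run costs. The task is to find the cheapest schedule that solves every test.

Eiben, Ganian, Kanj and Szeider [5] proposed to leave the costs unrestricted and to exploit the structure of the success relation. They gave fixed-parameter algorithms for the two failure degrees, the two cover numbers and the treewidth of the failure graph, and they proved NP-hardness for bounded success degrees. The unit-cost case is MIN-SUM SET COVER, which has been studied with respect to approximation [7] and solution size [19].

These results treat one parameter at a time. They do not say what the tractable cases have in common, or whether some other graph parameter supports an entirely different algorithm. We look for a classification of all structural restrictions at once, as Grohe [9] obtained for bounded-arity constraint satisfaction.

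**Contribution.** Let $M$ be the 0/1 success matrix, and let $|M|$ be its number of rows plus columns. Let $\mathrm{res}(M)$ be the number of different sets of tests that a set of algorithms can leave unsolved. We begin with an elementary upper bound.

(1) CPS can be solved in time $\mathrm{res}(M)$ times a polynomial. This recovers all fixed-parameter tractable cases of [5], with single-exponential dependence on the parameter (Propositions 2 and 3).

Our main result is the converse. Call a graph parameter *hereditary* if deleting a vertex never increases it, and *robust* if adding one vertex keeps it bounded. Treewidth, degeneracy, vertex cover number, clique-width, rank-width, twin-width and Boolean rank are all hereditary and robust.

(2) Let $\kappa$ be a hereditary and robust parameter of the success graph or the failure graph. Under Hypothesis H below, CPS[$\kappa$] is in FPT if and only if $\mathrm{res}(M)\le f(\kappa(M))\cdot|M|^{O(1)}$ for some function $f$ (Theorem 12).

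The difficulty is that the reduction cannot design its matrix. It is handed a matrix about which only a count is known, and it may not change any entry. We overcome this with a purely combinatorial statement.

(3) Suppose that $\mathrm{res}(M)$ grows with exponent $e$ on a hereditary class closed under transposition. Then the class contains matrices whose residual sets store $\Omega(e)$ values of $\Omega(\log|M|)$ bits each, in a form that costs can read (Theorem 5).

Table 1 summarizes the consequences.

| Parameter | Complexity | Reference |
|---|---|---|
| Failure degeneracy, success Boolean rank, overlap | FPT | Propositions 2 and 3 |
| Any parameter bounded on identity matrices | NP-hard for a constant value | Proposition 4 |
| Dilworth number | in XP, not FPT under H | Corollary 13 |
| Any hereditary robust graph parameter | under H, FPT exactly when there are few residual sets | Theorem 12 |

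Table 1: Summary of the results.

**Related Techniques.** Residual sets correspond to maximal bicliques of the failure graph, also called formal concepts [8]. The bounds on their number in Lemma 1(a) and Proposition 3(a) are known [15, 2, 6]. Our dynamic program is of Held–Karp type [10] and extends the shortest-path constructions of [5].

The lower bound borrows three ideas: isolation by random sampling [18], passing to uniform sets of tuples [3, 13], and the Hadamard encoding that Lin [12] used for CLIQUE. Non-uniform assumptions were used to handle arbitrary graph classes in [4]. We do not use the Exponential Time Hypothesis, whose refutation has recently been reported [14, 20].

## 2 Preliminaries

**Problem Definition.** An instance consists of a set $\mathcal A$ of algorithms, a set $T$ of tests, a set $S(\alpha)\subseteq T$ of tests solved by each algorithm $\alpha$, and non-negative integer costs $\mathrm{cost}(\alpha,t)$. A *schedule* is a sequence of distinct algorithms that together solve all tests. Each test pays for every algorithm up to and including the first one that solves it. We minimize the total payment.

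The *success matrix* $M$ has a row for each algorithm and a column for each test, with a 1 where the algorithm solves the test. Its 1s and its 0s define the bipartite *success graph* and *failure graph*, respectively.

**Parameterized Complexity.** CPS[$\kappa$] is in FPT if an instance $\mathcal I$ can be solved in time $f(\kappa(M))\cdot|\mathcal I|^{O(1)}$. Since $\kappa$ is arbitrary, we do not require $f$ to be computable. Our lower bound uses the following assumption.

> **Hypothesis H.** For every $c$ there is an $r$ such that, for all sufficiently large $N$, no Boolean circuit of size $N^c$ decides whether an $N$-vertex graph has a clique of size $r$.

This is the non-uniform, almost-everywhere form of FPT ≠ W[1]. We need this form because the hard matrices of an arbitrary class may be impossible to construct efficiently and may exist only for a sparse set of sizes.

**Residual Sets.** For $X\subseteq\mathcal A$, the *residual set* of $X$ is $R(X)=T\setminus\bigcup_{\alpha\in X}S(\alpha)$. We write $\mathrm{res}(M)$ for the number of residual sets.

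An algorithm is *idle* on $U\subseteq T$ if it solves no test of $U$, and $\mathrm{idle}(U)$ denotes the set of such algorithms. The *closure* $\mathrm{cl}(U)=R(\mathrm{idle}(U))$ is the smallest residual set containing $U$. It has the same idle algorithms as $U$. The map $R\mapsto\mathrm{idle}(R)$ is a bijection from the residual sets of $M$ to those of its transpose.

The *breadth* of $M$ is the largest order of an identity submatrix, up to permuting rows and columns.

**Lemma 1.** *(a) If $M$ has breadth at most $k$, then every residual set $R$ equals $R(X)$ for some $X\subseteq\mathrm{idle}(R)$ with $|X|\le k$. Hence $\mathrm{res}(M)\le(|\mathcal A|+1)^k$.*

*(b) Adding a row or a column at most doubles $\mathrm{res}(M)$.*

*Proof.* For (a), take an inclusion-minimal $X$ with $R(X)=R$. Each member of $X$ solves a test that no other member solves, which gives an identity submatrix of order $|X|$. For (b), after adding a test each residual set is an old one with or without that test. The statement for rows follows by transposition. □

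**Problem Parameters.** A *graph parameter* is a map $\kappa$ from 0/1 matrices to $\mathbb N$ that is invariant under transposition and under permuting rows and columns. Every integer-valued invariant of the success graph or the failure graph has these symmetries.

Let $M'$ range over the matrices obtained from $M$ by deleting one row or column. The parameter $\kappa$ is

- *hereditary* if $\kappa(M')\le\kappa(M)$ always holds, and
- *robust* if $\kappa(M)\le g(\kappa(M'))$ always holds, for some non-decreasing function $g$.

Classes of matrices are always closed under permuting rows and columns. A class $\mathcal C$ is *hereditary* if it is closed under taking submatrices, and *symmetric* if it is closed under transposition. Its *exponent* is

$$e(\mathcal C)=\inf\{c\ge 0:\ \mathrm{res}(M)=O(|M|^c)\text{ for }M\in\mathcal C\}.$$

By Lemma 1, a class of bounded breadth has finite exponent. We write $\mathcal C^{+b}$ for the matrices that belong to $\mathcal C$ after deleting at most $b$ rows and columns. Logarithms are binary unless a base is given.

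## 3 Results for Basic Parameters

**Proposition 2.** *CPS can be solved with $O(\mathrm{res}(M)\cdot|\mathcal A|\cdot|T|)$ arithmetic operations.*

*Proof.* An algorithm that solves no pending test can be dropped from a schedule without increasing its cost. So the cheapest way to finish from a residual set $R$ satisfies $\mathrm{opt}(\emptyset)=0$ and

$$\mathrm{opt}(R)=\min_{\alpha\notin\mathrm{idle}(R)}\Big(\sum_{t\in R}\mathrm{cost}(\alpha,t)+\mathrm{opt}(R\setminus S(\alpha))\Big).$$

We evaluate $\mathrm{opt}(T)$ recursively and store the computed values in a trie. Only residual sets are visited. □

The *success Boolean rank* is the least number of all-ones submatrices that cover the 1s of $M$. The *overlap* is the least $c$ such that, for any two algorithms, the sets of tests on which they fail are nested or share at most $c$ tests.

**Proposition 3.** *The number of residual sets is at most*

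*(a) $2^d|M|+2$ if the failure graph is $d$-degenerate;*

*(b) $2^d$ if the success Boolean rank is $d$;*

*(c) $1+|\mathcal A|+2^d|\mathcal A|^2$ if the overlap is $d$.*

*Proof.* (a) At most two residual sets have $R=\emptyset$ or $\mathrm{idle}(R)=\emptyset$. For any other $R$, consider the first vertex of the biclique $R\cup\mathrm{idle}(R)$ in a degeneracy order. The opposite side of the biclique is a subset of its at most $d$ later neighbors, and that side determines $R$.

(b) Every set $S(\alpha)$ is a union of some of $d$ fixed sets.

(c) An intersection of failure sets is $T$, or a single failure set, or a subset of the intersection of two incomparable failure sets. □

The failure degeneracy is at most each of the two failure degrees, the failure cover number and the failure treewidth. The success Boolean rank is at most the success cover number. Propositions 2 and 3 therefore cover all fixed-parameter tractable cases of [5]. Part (c) includes matrices on which all of those parameters are unbounded, such as triangular matrices.

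**Proposition 4.** *CPS on a hereditary class is solvable in polynomial time if the class has bounded breadth, and is NP-hard otherwise.*

*Proof.* The first part follows from Lemma 1 and Proposition 2. A hereditary class of unbounded breadth contains all identity matrices. Given a digraph, let $\alpha_i$ solve only $t_i$. Let $\mathrm{cost}(\alpha_i,t_j)$ be 1 if $(j,i)$ is an arc and 0 otherwise. The cost of a schedule is its number of backward arcs, so we obtain FEEDBACK ARC SET [11]. □

Proposition 4 says nothing about how the degree of the polynomial varies among classes of bounded breadth. Fixed-parameter tractability depends on exactly this, and the next two sections address it.

## 4 Results for Matrices with Many Residual Sets

A *probe* is a pair $(W,u)$ with $u\in W\subseteq T$, and $W$ is called its *window*. A set $R$ *matches* the probe if $R\cap W=\{u\}$. A *$D$-tree* is a non-empty set of tuples of equal length in which every proper prefix, including the empty one, has at least $D$ one-step extensions.

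From now on, $\sigma=10^{-5}$.

**Theorem 5.** *Let $\mathcal C$ be a hereditary symmetric class of breadth at most $k$ and exponent $e\ge36$, and let $\ell=\lfloor e/36\rfloor$. Then one of the following holds for an infinite sequence of matrices in $\mathcal C$, of sizes $n\to\infty$.*

*(A) **Fixed windows.** There are sets $W_1,\dots,W_\ell\subseteq T$ and an $n^{1/9}$-tree of $\ell$-tuples of tests. For each tuple $(u_1,\dots,u_\ell)$ of the tree, some residual set with at least $n^{1/(2k)}$ idle algorithms matches all the probes $(W_j,u_j)$.*

*(B) **Moving windows.** There are sets $\Pi_1,\dots,\Pi_d$ of at most $n^\sigma+1$ probes each, where $\sigma\ell/128\le d\le k$, and an $n^{\sigma/5}$-tree in $\Pi_1\times\dots\times\Pi_d$. Every residual set matches at most $k$ probes of each $\Pi_j$. For each tuple of the tree, some residual set with at least $n^{1/9}$ idle algorithms matches all its probes.*

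All asymptotic notation below refers to such a sequence of matrices. Implied constants may depend on $\mathcal C$, and we pass to infinite subsequences freely. It is essential that the branching exponents $1/9$ and $\sigma/5$ do not depend on $k$.

### 4.1 Uniformity and Isolation

The first tool is a version of the uniformization of Alon et al. [3].

**Lemma 6.** *Fix $q$, and let $\mathcal F\subseteq[n]^q$ be a sequence of non-empty families. On a subsequence, there are subfamilies $\mathcal F'$ of size $|\mathcal F|\,n^{-o(1)}$ and a function $h$ on the subsets of $[q]$, with $h(\emptyset)=0$, that satisfy the following. For all $I\subseteq J$, every projection of a member of $\mathcal F'$ to $I$ extends to $n^{h(J)-h(I)\pm o(1)}$ projections of members of $\mathcal F'$ to $J$.*

*Proof.* Let $\deg_I(x)$ be the number of members of $\mathcal F$ that agree with $x$ on $I$. Group the tuples by the values $\lfloor\log\deg_I(x)\rfloor$ for all $I$. There are at most $\Lambda=(q\log n+1)^{2^q}$ groups. Keep a largest one. In it we have $d_I\le\deg_I(x)<2d_I$ for fixed numbers $d_I$, so it has at most $|\mathcal F|/d_I$ projections to $I$.

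Whenever fewer than $d_I/(2^{q+1}\Lambda)$ remaining tuples have a given projection to some $I$, delete these tuples. In total this deletes at most $|\mathcal F|/(2\Lambda)$ tuples, which is at most half of the group. Afterwards every remaining projection to $I$ is shared by $d_I\,n^{\pm o(1)}$ tuples. Let $h(I)$ be the limit of $\log_n(d_\emptyset/d_I)$ along a subsequence. □

We write $h(J\mid I)=h(I\cup J)-h(I)$. This exponent counts the values that the coordinates in $J$ can take once those in $I$ are fixed. It is therefore non-increasing in $I$ and subadditive in $J$, and it obeys the chain rule.

**Corollary 7.** *Fix $q$ and $a,c>0$. Suppose that a family of $q$-tuples has at least $n^{cq-o(1)}$ members and that each coordinate takes at most $n^{a+o(1)}$ values. Then, on a subsequence, its projection to some set of at least $cq/(2a)$ coordinates contains an $n^{c/2-o(1)}$-tree.*

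*Proof.* Apply Lemma 6. The numbers $h(j\mid[j-1])$ are at most $a$ and sum to at least $cq$. So at least $cq/(2a)$ of them are at least $c/2$. At every other coordinate, keep just one extension of each prefix, and then project these other coordinates away. □

The second tool finds generators of a residual set that can be seen through windows.

**Lemma 8.** *Let $M$ have size $n$ and breadth at most $k$, and let $\mathcal R$ be a family of its residual sets. There are $q\le k$ and sets $T_1,\dots,T_q\subseteq T$ with the following property. For at least $|\mathcal R|\,n^{-o(1)}$ sets $R\in\mathcal R$, there are tests $u_1,\dots,u_q$ and algorithms $\beta_1,\dots,\beta_q$ such that*

1. *$\mathrm{cl}(\{u_1,\dots,u_q\})=R$;*
2. *$R\cap S(\beta_j)\cap T_j=\{u_j\}$ for every $j$;*
3. *$\beta_j$ fails on $u_i$ whenever $i<j$.*

*Proof.* Give each test an independent *level*: the number of heads before the first tail in a sequence of fair coin tosses.

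Fix a non-empty set $Y$ of tests and an integer $y\ge1$. The expected number of indices $i$ for which exactly $y$ members of $Y$ have level at least $i$ is at most $1/(1-2^{-y})\le2$. At such an index, all $y$ of them stop with probability $2^{-y}$. So exactly $y$ members attain the highest level in $Y$ with probability at most $2^{1-y}$.

Let $s=\lceil(k+3)\log n\rceil$. There are at most $n^{k+1}$ sets of the form $R\cap S(\beta)$. By a union bound, we can fix the levels so that all of them are below $s$, and each of these sets has at most $s$ members at its highest level. Order $T$ by non-increasing level.

Consider $R\in\mathcal R$. For each $\beta\notin\mathrm{idle}(R)$, let $u_\beta$ be the first test of $R\cap S(\beta)$. Choose an inclusion-minimal set $U$ of such tests that meets every non-empty set $R\cap S(\beta)$. Then $\mathrm{idle}(U)=\mathrm{idle}(R)$, so $\mathrm{cl}(U)=R$. By minimality, for each $u\in U$ some algorithm solves $u$ and no other member of $U$. Hence $|U|\le k$.

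List $U$ in order as $u_1,\dots,u_q$, and choose $\beta_j$ with $u_j=u_{\beta_j}$. Properties 1 and 3 hold. At the cost of a factor $k+1$, we may assume that $q$ is the same for all $R$.

Finally, choose the sets $T_j$ independently as follows. Pick one of the $s$ levels uniformly, and keep each test of that level with probability $1/s$. For a fixed $R$, property 2 then holds with probability at least $(4s^2)^{-q}=n^{-o(1)}$. Averaging completes the proof. □

### 4.2 Finding the Windows

*Proof of Theorem 5.* Take matrices $M\in\mathcal C$ of size $n\to\infty$ with $\mathrm{res}(M)=n^{e\pm o(1)}$. Apply Lemma 8 to all residual sets of $M$. Then apply it in the transpose to the sets $\mathrm{idle}(R)$ of the surviving sets $R$.

In this way $n^{e-o(1)}$ residual sets each obtain a *record* with at most $4k$ coordinates. It consists of the tests $u_j$ and algorithms $\beta_j$ from the first application, and the algorithms $x_i$ and tests $t_i$ that play their roles in the transpose. In particular,

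$$R=\mathrm{cl}(\{u_j\}_j)=R(\{x_i\}_i).$$

Apply Lemma 6 to the records and keep the resulting subfamily. Distinct residual sets have distinct records, so $h$ takes the value $e$ on the set of all coordinates.

**Claim 9.** *After transposing $M$ if necessary, there is a set $J$ of $9\ell$ indices such that $h(u_I)\ge|I|/2$ for every $I\subseteq J$.*

*Proof of Claim.* Start with $K=\emptyset$. As long as some coordinate $z$ among the $u_j$ and $x_i$ has $h(z\mid K)>1/2$, add it to $K$.

When the process stops, fix values for the coordinates in $K$ and consider the records with these values. Their entries $u_j$ and $x_i$ span a submatrix $M_0$ of size at most $n^{1/2+o(1)}$. Let $T_0$ be its set of tests. For each of these records, $R\cap T_0$ is a residual set of $M_0$, because the $x_i$ are rows of $M_0$. It also determines $R$, because it contains the $u_j$.

Since $M_0\in\mathcal C$, there are at most $\mathrm{res}(M_0)\le n^{e/2+o(1)}$ such records. Hence $|K|\ge h(K)\ge e/2$. By symmetry, we may assume that at least $e/4\ge9\ell$ members of $K$ are test coordinates $u_j$. The bound on $h(u_I)$ follows from the chain rule, applied in the order in which they were added. □

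Let $J_1$ consist of the $\ell$ smallest indices of $J$, and let $J_2$ consist of the other $8\ell$.

**Claim 10.** *If $h(\beta_j\mid u_{J_1})<1/8$ for all $j\in J_2$, then (A) holds.*

*Proof of Claim.* We have

$$h(u_{J_2}\mid u_{J_1},\beta_{J_2})\ \ge\ h(u_J)-h(u_{J_1})-h(\beta_{J_2}\mid u_{J_1})\ \ge\ \tfrac{9\ell}{2}-\ell-\ell\ \ge\ 2\ell.$$

Fix values for $u_{J_1}$ and $\beta_{J_2}$ that occur in some record. This fixes the windows $S(\beta_j)\cap T_j$ for $j\in J_2$. Apply Corollary 7 to the possible values of $u_{J_2}$, with $q=8\ell$, $c=1/4$ and $a=1$. It gives an $n^{1/9}$-tree on $\ell$ of these coordinates.

A tuple of this tree comes from the record of some residual set $R$. Put $R'=\mathrm{cl}(u_J)$ for that record. Since $R'\subseteq R$, the set $R'$ matches the required probes.

At least $n^{e-9\ell-o(1)}\ge n$ records have the same value of $u_J$, so at least $n$ residual sets contain $R'$. By Lemma 1, each of them is generated by at most $k$ algorithms of $\mathrm{idle}(R')$. Thus $(|\mathrm{idle}(R')|+1)^k\ge n$, and $|\mathrm{idle}(R')|\ge n^{1/(2k)}$ for large $n$. □

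**Claim 11.** *If $h(\beta_{j^*}\mid u_{J_1})\ge1/8$ for some $j^*\in J_2$, then (B) holds.*

*Proof of Claim.* For any record, put $R'=\mathrm{cl}(u_{J_1})$. This set matches the probe $(S(\beta_j)\cap T_j,u_j)$ for every $j\in J_1$. By property 3 of Lemma 8, every value of $\beta_{j^*}$ that occurs together with this value of $u_{J_1}$ is idle on $R'$. So $R'$ has at least $n^{1/9}$ idle algorithms. It remains to reduce the number of probes.

Write $y_j$ for the pair of coordinates $(\beta_j,u_j)$, and start again with $K=\emptyset$. Call $j\in J_1$ *eligible* if $h(u_j\mid K)\ge1/4$. In each step, choose an eligible $j$ that maximizes $h(y_j\mid K)$, and add $y_j$ to $K$.

After $s\le\ell/8$ steps we have $h(u_{J_1}\mid K)\ge\ell/2-2s\ge\ell/4$, so some index is still eligible. The process therefore lasts more than $\ell/8$ steps. The set of eligible indices only shrinks, so the successive maxima are non-increasing. They lie in $[0,2]$. Hence there is a run of at least $\sigma\ell/32$ consecutive steps whose maxima lie in $[g-\sigma/2,\,g]$, where $g$ is the first maximum of the run.

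Let $I$ be the set of indices chosen during the run. Fix values, occurring in some record, for all coordinates chosen before the run. Then $y_I$ takes at least $n^{|I|(g-\sigma/2)-o(1)}$ values. For $j\in I$, let $Y_j$ be the set of values of $y_j$. The index $j$ was eligible when the run began. Therefore $|Y_j|\le n^{g+o(1)}$, and each test occurs in at most $|Y_j|\,n^{-1/4+o(1)}$ pairs of $Y_j$.

Sort $Y_j$ by test, and deal its pairs cyclically into $\lceil|Y_j|/n^\sigma\rceil$ parts. Each part has at most $n^\sigma+1$ pairs, and these pairs have distinct tests. By averaging, we can select one part for each $j\in I$ so that at least $n^{\sigma|I|/2-o(1)}$ values of $y_I$ lie in the selected parts.

Corollary 7, with $c=\sigma/2$ and $a=\sigma$, now gives an $n^{\sigma/5}$-tree on at least $|I|/4\ge\sigma\ell/128$ of these indices. For each of them, let $\Pi_j$ consist of the probes $(S(\beta)\cap T_j,u)$ with $(\beta,u)$ in the selected part. Each tuple of the tree is matched by a set $R'$ as above.

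Finally, suppose that a residual set $R$ matches two probes of $\Pi_j$, given by $(\beta,u)$ and $(\beta',u')$. Then $u\ne u'$ and both tests lie in $R\cap T_j$. So $\beta$ fails on $u'$ and $\beta'$ fails on $u$. The probes of $\Pi_j$ matched by $R$ thus form an identity submatrix, and there are at most $k$ of them. □

Claims 10 and 11 cover all cases, which proves Theorem 5. □

## 5 Results for Hereditary Parameters

**Proof Strategy.** This section proves the classification.

**Theorem 12.** *Assume Hypothesis H, and let $\kappa$ be a hereditary and robust graph parameter. The following are equivalent.*

1. *CPS[$\kappa$] is in FPT.*
2. *There are a function $f$ and a constant $c$ with $\mathrm{res}(M)\le f(\kappa(M))\cdot|M|^c$ for all $M$.*
3. *The algorithm of Proposition 2 is a fixed-parameter algorithm for CPS[$\kappa$].*

The theorem also applies indirectly to a hereditary graph parameter $\kappa$ that is not robust. Let $\kappa^*(M)$ be the minimum of $|D|+\kappa(M-D)$ over all sets $D$ of rows and columns. This parameter is hereditary and robust. By Lemma 1(b), it satisfies condition 2 exactly when $\kappa$ does. So for every hereditary graph parameter, condition 2 characterizes tractability in the presence of a few outliers.

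As an example, let the *Dilworth number* be the least $w$ such that the rows, and also the columns, can be covered by $w$ chains under inclusion. It describes portfolios of $w$ solvers, each offered with many timeouts.

**Corollary 13.** *CPS[Dilworth number] is in XP, and under Hypothesis H it is not in FPT.*

*Proof.* The breadth is at most $w$, which gives membership in XP. The parameter is hereditary, and adding a row or column raises it to at most $2w+1$. A block-diagonal matrix with $w$ triangular blocks of order $s$ has size $2ws$ and $(s+1)^w$ residual sets. So condition 2 of Theorem 12 fails. □

We derive Theorem 12 from the following unconditional reduction. The decision version of CPS asks whether some schedule meets a given budget.

**Theorem 14.** *Let $r\ge2$, and let $\mathcal C$ be a hereditary symmetric class of bounded breadth with $e(\mathcal C)\ge10^9\cdot2^r$. There are constants $b$ and $p>0$ such that, for infinitely many $N$, there is a random map from $N$-vertex graphs to instances of CPS with matrices in $\mathcal C^{+b}$ that has these properties.*

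- *A graph with an $r$-clique is mapped to a yes-instance with probability at least $p$.*
- *Any other graph is mapped to a yes-instance with probability $o(1)$, uniformly over the graphs.*
- *For each outcome of the random choices, the map is computed by a circuit of size $O(N^C)$, where $C$ is an absolute constant.*

Let $k$ bound the breadth of $\mathcal C$, put $e=e(\mathcal C)$, and take the matrices $M$ of size $n$ given by Theorem 5. Since $e\le72\ell$, the assumption on $e$ gives

$$2^r\le\sigma\ell/128.$$

Let $N$ be the power of two with $n^{\sigma/2000}/2<N\le n^{\sigma/2000}$. Let $G$ be a graph with vertex set $\{0,1\}^{\log N}$.

The intended schedule first reaches a residual set that encodes a clique of $G$. It then runs a bounded number of idle algorithms, whose costs check the encoding without changing it. Subsection 5.1 builds this mechanism, and the next two subsections apply it to cases (A) and (B).

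### 5.1 Using Costs to Inspect a Residual Set

A *check system* consists of a constant number of *verifiers* and an integer *target* $Z\ge1$. Each verifier has a list of *options* $(X,w)$, where $X\subseteq T$ is a forbidden set and $w:T\to\{0,\dots,4\}$ is a reward. A residual set $R$ *passes* if one can choose an option for every verifier so that $R$ avoids all the chosen forbidden sets, and the chosen rewards, summed over $R$, total at least $Z$.

**Lemma 15.** *Fix $\gamma>0$. Consider a check system with at most $\Gamma$ options per verifier, and let $P\ge\Gamma n^{2\gamma}$. One can randomly construct an instance of CPS whose matrix is $M$ with a constant number of additional rows and columns, such that:*

*(a) if some residual set with at least $P$ idle algorithms passes, then the instance is a yes-instance with probability $1-o(1)$;*

*(b) if no residual set with at least $P/(\Gamma n^{2\gamma})$ idle algorithms passes, then the instance is a no-instance with probability $1-o(1)$.*

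*Proof.* Add verifiers with the single option $(\emptyset,0)$ until the number $V$ of verifiers is at least $(k+1)/\gamma$.

Each algorithm independently draws at most one pair from $[V]\times[\Gamma]$, and each pair has probability $\pi=n^\gamma/P$. The total probability of drawing a pair is at most $Vn^{-\gamma}=o(1)$. An algorithm that draws $(v,i)$ becomes a *reader* for verifier $v$ with its $i$-th option, provided that this option exists. All other algorithms are *writers*.

For each verifier $v$, add a test $z_v$ that is solved by the readers for $v$. Add also one algorithm $\omega$ that solves all tests. We continue to write $T$ for the original tests. Let $Q=4Vn+5$, let the budget be $|T|VQ-Z$, and let $\infty$ denote $|T|VQ+1$. The costs are as follows.

| Algorithm | Cost on $t\in T$ | Cost on each $z_v$ |
|---|---|---|
| writer $\alpha$ | $VQ$ if $t\in S(\alpha)$, and $0$ otherwise | $0$ |
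| reader $\alpha$ with option $(X,w)$ | $\infty$ if $t\in S(\alpha)\cup X$, and $Q-w(t)$ otherwise | $0$ |
| $\omega$ | $0$ | $\infty$ |

(a) Let $R$ pass and have at least $P$ idle algorithms. Fix at most $k$ algorithms that generate $R$. With probability $1-o(1)$ they are all writers. For each verifier, the probability that no algorithm of $\mathrm{idle}(R)$ draws the required option is at most $(1-\pi)^P=o(1)$.

Run the generators, then one such reader for each verifier, and then $\omega$. A test of $T\setminus R$ pays $VQ$, and a test of $R$ pays $VQ$ minus its rewards. The budget is met.

(b) Consider a schedule that meets the budget. Look at its part before $\omega$, or at all of it if $\omega$ does not occur. This part solves every $z_v$, so it contains a reader for every verifier. No reader solves a pending test of $T$. Hence each $t\in T$ is solved either by a writer or, after all these readers, by $\omega$. In both cases it pays at least $VQ-4V$.

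No test can pay $Q-4$ more than this lower bound, since the total would then exceed $|T|VQ$. So no writer solves a pending test after the first reader has run. All readers therefore see the same set $R$ of pending original tests, and $R$ is a residual set of $M$.

The set $R$ is non-empty, since otherwise the total would be $|T|VQ$. By the same bound on payments, there are exactly $V$ readers. The total cost is then $|T|VQ$ minus their rewards on $R$. So $R$ passes, and $\mathrm{idle}(R)$ contains a reader for every verifier.

For a fixed $R$ with fewer than $P/(\Gamma n^{2\gamma})$ idle algorithms, this last event has probability at most

$$(|\mathrm{idle}(R)|\cdot\Gamma\pi)^V\le n^{-\gamma V}\le n^{-k-1}.$$

A union bound over the at most $n^k$ residual sets proves (b). □

### 5.2 Using Fixed Windows

In case (A) there may be few idle algorithms, so a verifier can have only few options. We compare values one digit at a time.

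**Lemma 16.** *Theorem 14 holds in case (A).*

*Proof.* Use the first $\binom r2\le\ell$ windows, one for each pair $\{s,s'\}\subseteq[r]$. Independently for each of these windows and each test in it, choose two uniformly random vertices. We call them the test's *proposals* for $s$ and $s'$ in that window.

Let $\Gamma=\lceil n^{1/(8k)}\rceil$. Name the tests, and also the vertices, by strings of $8k$ digits in base $\Gamma$. We use three kinds of verifiers.

1. Each window has a verifier with a single option. It forbids the tests of the window whose two proposals are not adjacent in $G$, and it gives reward 1 to every test of the window.
2. Each window and digit position has a verifier with one option per digit. The option forbids the tests of the window whose names have a different digit in that position.
3. Each $s\in[r]$ and digit position has a verifier with one option per digit. In every window involving $s$, the option forbids the tests whose proposal for $s$ has a different digit in that position.

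The last two kinds give no reward. The target is $\binom r2$.

Suppose that $R$ passes. By the second kind of verifier, $R$ has at most one test in each window. By the target, it has exactly one. By the third kind, all proposals of these tests for the same $s$ coincide. By the first kind, the proposed vertices form an $r$-clique.

Conversely, fix an $r$-clique and descend the tree. At each step there are at least $n^{1/9}\ge N^2$ extensions, and each proposes the desired two vertices with probability $N^{-2}$. Each step therefore succeeds with probability at least $1/2$. With constant probability we reach a tuple whose residual set passes and has at least $n^{1/(2k)}$ idle algorithms.

Apply Lemma 15 with $\gamma=1/(8k)$ and $P=n^{1/(2k)}$. The random choices do not depend on $G$. Once they are fixed, and $M$ and the windows are hard-wired, the instance is computed by a circuit of size polynomial in $n$, with an absolute degree. Finally, $n\le(2N)^{2000/\sigma}$. □

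### 5.3 Using Moving Windows

In case (B) an option can name whole probes. However, a residual set may match several probes for the same stored value, and different verifiers could then use different ones. We choose a sampling rate at which this affects only a small share of the values, and we use an encoding that tolerates this share.

**Lemma 17.** *Theorem 14 holds in case (B).*

*Proof.* Let $\Pi$ be the disjoint union of the sets $\Pi_j$. Then $|\Pi|\le n^{2\sigma}$ for large $n$, and every residual set matches at most $k^2$ of its probes.

*Choosing the rate.* For $i=0,\dots,200$, put

$$\rho_i=n^{-\sigma/5}N^i,\qquad P_i=n^{1/9-10\sigma i}.$$

Note that $\rho_i\le n^{-\sigma/10}$ and $P_i\ge1$. Suppose that each probe is marked independently with probability $\rho_i$. Let $p_{i,j}$ be the probability that some residual set with at least $P_i$ idle algorithms matches at least $j$ marked probes. Pass to a subsequence on which all the $p_{i,j}$ converge. Let $q_i$ be the largest $j$ for which the limit is positive.

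We have $q_0\ge d\ge\sigma\ell/128$, because with probability at least $2^{-d}$ the tree can be descended along marked probes. The numbers $q_i$ are non-decreasing. A union bound gives

$$p_{200,j}\le n^{e+o(1)}\cdot2^{k^2}\cdot n^{-j\sigma/10},$$

and so $q_{200}\le10e/\sigma\le720\ell/\sigma$. Therefore $q_{200}/q_0<10^{15}<(5/4)^{200}$. Hence some $i<200$ satisfies

$$q_{i+1}<\tfrac54\,q_i.$$

Fix such an $i$ and put $q=q_i$. Then $q\ge2^r$.

*The check system.* Create $q$ *cells*, and distribute them as evenly as possible among the *addresses* in $\{0,1\}^r$. Each address receives at least $q/2^{r+1}$ cells. Two cells form an *$s$-pair* if their addresses differ exactly in coordinate $s$.

Mark each probe independently with probability $\rho_{i+1}$. Give each marked probe a uniformly random cell and, independently, a uniformly random *value* in $\{0,1\}^{\log N}$.

Create a verifier for every $s$-pair $(c_1,c_2)$ and $s'$-pair $(c_3,c_4)$ with $s\ne s'$. It has one option for every choice of marked probes $(W_1,u_1),\dots,(W_4,u_4)$ in these four cells whose values $a_1,\dots,a_4$ make $a_1\oplus a_2$ adjacent to $a_3\oplus a_4$ in $G$. The option forbids $\bigcup_j(W_j\setminus\{u_j\})$, and its reward is $w(t)=|\{j:u_j=t\}|$.

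The target is four times the number of these verifiers. Thus $R$ passes exactly when every verifier has an option whose four probes are all matched by $R$.

*If $G$ has a clique.* Let $v_1,\dots,v_r$ be its vertices. The *intended value* of a cell with address $x$ is $\bigoplus_{s:\,x_s=1}v_s$. Call a probe *correct* if it is marked and has the intended value of its cell.

Probes are correct independently with probability $\rho_{i+1}/N=\rho_i$. So with probability $p_{i,q}$, which is bounded away from zero, some residual set $R$ with at least $P_i$ idle algorithms matches $q$ correct probes. Conditioned on the set of correct probes, their cells are independent and uniform. With probability $q!/q^q$, these $q$ probes therefore occupy all cells. The intended values of an $s$-pair have exclusive-or $v_s$, so in this event $R$ passes.

*If $G$ has no clique.* With probability $1-o(1)$, every residual set with at least $P_{i+1}$ idle algorithms matches at most $q_{i+1}<5q/4$ marked probes. Assume that this event holds and that such a set $R$ passes.

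Every cell occurs in some verifier, so $R$ matches at least one marked probe in each cell. Call a cell *clean* if $R$ matches exactly one. Fewer than $q/4$ cells are not clean. Hence fewer than $2^{r-1}$ addresses have no clean cell.

For each $s$, the addresses split into $2^{r-1}$ pairs that differ in coordinate $s$. So there is an $s$-pair of clean cells. Let $v_s$ be the exclusive-or of the values of their two matched probes. For $s\ne s'$, the verifier for the two chosen pairs must use exactly these probes, so $v_s$ and $v_{s'}$ are adjacent. This is an $r$-clique, a contradiction.

*The instance.* Apply Lemma 15 with $\Gamma=\lfloor n^{8\sigma}\rfloor\ge|\Pi|^4$, $\gamma=\sigma$ and $P=P_i$. Since $P/(\Gamma n^{2\gamma})\ge P_{i+1}\ge 1$, both probability bounds of Theorem 14 follow. The circuit size is bounded as in Lemma 16. □

Lemmas 16 and 17 prove Theorem 14.

### 5.4 Completing the Classification

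*Proof of Theorem 12.* Proposition 2 shows that condition 2 implies condition 3, and condition 3 implies condition 1.

Assume condition 1, with an algorithm running in time $f(\kappa)\cdot|\mathcal I|^a$. Each class $\mathcal C_j=\{M:\kappa(M)\le j\}$ is hereditary and symmetric. Hypothesis H implies P ≠ NP, so by Proposition 4 each $\mathcal C_j$ has bounded breadth.

If all exponents $e(\mathcal C_j)$ are at most some $c$, then condition 2 holds with exponent $c+1$. Suppose instead that they are unbounded. Given $r$, choose $j$ with $e(\mathcal C_j)\ge10^9\cdot2^r$, and apply Theorem 14. By robustness, $\kappa$ is bounded on $\mathcal C_j^{+b}$. So the instances produced by the reduction can be solved in time $O(|\mathcal I|^a)$.

Repeat the reduction independently $O(N^2)$ times, and accept if at least a $p/2$ fraction of the resulting instances are yes-instances. By a Chernoff bound, the error probability is below $2^{-N^2}$. As in Adleman's argument [1], one outcome of the random choices is then correct for all $N$-vertex graphs.

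For infinitely many $N$, this gives circuits for $r$-CLIQUE of size at most $N^{a'}$, where $a'$ depends only on $a$. Since $r$ was arbitrary, this contradicts Hypothesis H. □

## 6 Conclusion

Under Hypothesis H, the parameterized complexity of CPS for a hereditary robust graph parameter is decided by counting residual sets. The separate algorithms known for degrees, covers and treewidth are explained by one bound. No other technique can make a further parameter of this kind tractable unless the plain dynamic program already does.

Three limits of the result suggest further work.

- The reduction adds a bounded number of rows and columns, and the structure theorem may transpose the matrix. We do not know whether robustness and symmetry can be dropped from Theorem 12.
- The lower bound uses costs that depend on both the algorithm and the test. For unit costs the classification must be different, since identity matrices then become trivial.
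- A class of exponent $e$ is shown to encode only cliques of size $\Theta(\log e)$. This suffices for the classification, but it leaves open how the optimal running-time exponent grows with $e$.
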